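# Smoothing Weakly Quasi-Convex Functions: Polynomial Approximation and the Logarithmic Cost of Keeping the Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a weakly quasi-convex function, in the sense of Dey and Reich, can be smoothed without increasing its modulus, and how much curvature this requires. We prove that, on a compact convex set, the lower semicontinuous $\rho$-weakly quasi-convex functions are exactly the increasing limits of $\rho$-weakly quasi-convex polynomials. For Lipschitz functions we determine the optimal dimension-free rate. If the uniform error is $\delta$ and the modulus may grow by a factor $1+\varepsilon$, then the best Lipschitz constant of the gradient is, in the worst case, of order $\delta^{-1}\min\{1/\varepsilon,\log(1/\delta)\}$. Keeping the modulus therefore costs exactly one logarithm, a cost which arises neither for weakly convex nor for quasi-convex functions. The classical rate $1/\delta$ fails already in the plane.

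## 1 Introduction

### 1.1 Background and motivation

Replacing a nonsmooth function by a smooth function of the same kind is a basic operation in optimization. The Moreau envelope [9] approximates a Lipschitz convex function within $\delta$ by a convex function whose gradient is $O(1/\delta)$-Lipschitz, independently of the dimension. This trade-off underlies the smoothing methods of Nesterov [10] and of Beck and Teboulle [1]. It passes to weakly convex functions [13], with no change of modulus, by adding and then subtracting a quadratic.

Quasi-convex functions are usually regularized through their level sets. Approximation theorems for convex preferences go back to Kannai [5] and Mas-Colell [7], and Daniilidis and Salas [2] regularize the level sets by a max-convolution. Park and Kim [11] construct shape-preserving neural approximations for convex, semiconvex and quasi-convex functions. The Lasry–Lions regularization [6] applies to all Lipschitz functions, but it gives only a modulus of weak convexity of order $1/\delta$.

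Dey and Reich [3] recently introduced weakly quasi-convex functions, which include both weakly convex and quasi-convex functions. Their gradient and Hessian conditions concern smooth members of the class, whereas their example separating it from the older classes is discontinuous. This suggests the following question.

> *Is every $\rho$-weakly quasi-convex function a limit of smooth $\rho$-weakly quasi-convex functions? If so, does the rate $1/\delta$ persist?*

The usual tools are unavailable. The level sets need not be convex, the class is not closed under addition, and adding $\frac\rho2\|\cdot\|^2$ need not produce a quasi-convex function [3, Examples 3.3, 4.1 and 3.4]. Moreover, the modulus of the Moreau envelope can blow up (Example 2.1 below). We are not aware of an earlier modulus-preserving approximation theorem for this class. We show that the answer to the first question is yes for lower semicontinuous functions on compact convex sets, and that the answer to the second is no.

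### 1.2 Our contributions

1. We prove a Weierstrass theorem with no loss of modulus. A lower semicontinuous $\rho$-weakly quasi-convex function is an increasing limit of $\rho$-weakly quasi-convex polynomials, and the limit is uniform if the function is continuous (Theorem 3.2).

2. For a Lipschitz function and $\varepsilon\in[0,1]$, we construct a $(1+\varepsilon)\rho$-weakly quasi-convex polynomial with error at most $\delta$ whose Hessian is bounded by a dimension-free multiple of
$$\frac1\delta\min\Big\{\frac1\varepsilon,\ \log\frac1\delta\Big\}$$
(Theorem 3.1).

3. We show that this rate is optimal, simultaneously in $\delta$ and $\varepsilon$, in every dimension $n\ge\log(1/\delta)$. The lower bound applies to all approximants with a Lipschitz gradient (Theorem 4.1).

4. We show that keeping the modulus requires at least order $\delta^{-1}\sqrt{\log(1/\delta)}$ in every dimension $n\geq2$. We do not determine the exact rate for fixed $n$.

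### 1.3 Notations

We write $\mathbb B^n$ for the closed Euclidean unit ball, $e_i$ for the coordinate vectors, and $t^+=\max\{t,0\}$. Matrices carry the operator norm, and $1/0=+\infty$. The level sets of $f:C\to\mathbb R$ are $L(f,\alpha)=\{x\in C\mid f(x)\le\alpha\}$. A function is *$H$-smooth on $C$* if it is differentiable near $C$ and its gradient is $H$-Lipschitz on $C$. Once $\rho$ is fixed, we put $q(x)=\frac\rho2\|x\|^2$.

### 1.4 The organization of this paper

Section 2 collects the required tools. Section 3 contains the approximation theorems, and Section 4 the lower bound. Section 5 records consequences for minimization problems, and Section 6 concludes.

## 2 Preliminaries

**Definition 2.1** ([3, Definition 3.1]). Let $C\subset\mathbb R^n$ be convex. A function $f:C\to\mathbb R$ is *$\rho$-weakly quasi-convex* if
$$f(\lambda y+(1-\lambda)x)\le\max\{f(x),f(y)\}+\frac\rho2\lambda(1-\lambda)\|y-x\|^2\tag{2.1}$$
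for all $x,y\in C$ and $\lambda\in[0,1]$. We allow $\rho=0$, which is quasi-convexity.

A function $f$ is *$\rho$-weakly convex* if $f+q$ is convex. Such a function satisfies (2.1). Inequality (2.1) is preserved by finite maxima, by pointwise limits, and by truncations $f\mapsto\min\{f,c\}$. Multiplying $f$ by $\gamma>0$ multiplies the modulus by $\gamma$.

**Lemma 2.1** ([3, Proposition 3.1 and Corollary 3.1]). *Let $g$ be differentiable and $\rho$-weakly quasi-convex on an open convex set. Then, for all $x,y$ in this set,*
$$g(y)\le g(x)\ \Longrightarrow\ \langle\nabla g(x),y-x\rangle\le\frac\rho2\|y-x\|^2.\tag{2.2}$$
*If $g$ is of class $\mathcal C^2$, then $\langle\nabla g(x),d\rangle=0$ implies $\langle\nabla^2g(x)d,d\rangle\ge-\rho\|d\|^2$.*

The converse of (2.2) in [3, Proposition 3.2] has modulus $3\rho/2$, and we need modulus $\rho$. The corresponding fact for strongly quasi-convex functions is known; see [8] and the work of Bao and Nam discussed there. The comparison of $t$ with $1-t$ used below also appears in [8].

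**Lemma 2.2.** *Let $g$ be differentiable near a convex set $C$. If (2.2) holds for all $x,y\in C$, then $g$ is $\rho$-weakly quasi-convex on $C$.*

*Proof.* Fix $x,y\in C$ and put $\phi(t)=g(x+t(y-x))$. Choose $M>\max\{\phi(0),\phi(1)\}$ and $c>\frac\rho2\|y-x\|^2$, and let $p(t)=M+ct(1-t)$. It suffices to prove $\phi\le p$ on $[0,1]$.

If this fails, there is a least $t\in(0,\frac12)$ with $\max\{\phi(t),\phi(1-t)\}=p(t)$. Exchanging $x$ and $y$ if necessary, we have $\phi(t)=p(t)\ge\phi(1-t)$. Since $\phi<p$ on $[0,t)$, we get $\phi'(t)\ge c(1-2t)$. But (2.2) gives $\phi'(t)\le\frac\rho2(1-2t)\|y-x\|^2$, a contradiction. ∎

The Moreau envelope of $v$ is
$$e_\mu v(x)=\inf_w\Big\{v(w)+\frac1{2\mu}\|x-w\|^2\Big\}.$$
If $v$ is proper, convex and lower semicontinuous, then $e_\mu v$ is convex and $1/\mu$-smooth, and it increases pointwise to $v$ as $\mu\downarrow0$ (see [9, 12]). The next example shows that it cannot be applied directly to our class.

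**Example 2.1.** The function $f(x)=\max\{x_2,\min\{0,x_1\}\}$ is quasi-convex and $1$-Lipschitz on $\mathbb R^2$. Let $x=\mu(-1,\frac12)$ and $y=\mu(3,0)$. Testing with $w=\mu(-1,-\frac12)$ and $w=y$, respectively, gives $e_\mu f(x)\le0$ and $e_\mu f(y)\le0$. Since $f(w)\ge\min\{w_1,w_2^+\}$, at the midpoint $z=\mu(1,\frac14)$ we have $e_\mu f(z)\ge\mu/32$. Hence $e_\mu f$ is not $\rho$-weakly quasi-convex for any $\rho<1/(65\mu)$.

## 3 Smoothing weakly quasi-convex functions

Throughout this section, $C\subset\mathbb R^n$ is a compact convex set of diameter $D>0$. After a translation, $0\in C$. The function $f:C\to\mathbb R$ is lower semicontinuous and $\rho$-weakly quasi-convex, and $m=\min_Cf$.

Our plan is to describe $f$ implicitly by weakly convex functions, one for each level. These can be averaged, although $f$ itself cannot.

### 3.1 Level sets and variance functions

**Definition 3.1.** For $\alpha\ge m$ and $x\in\mathbb R^n$, let
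$$V_\alpha(x)=\inf\ \frac\rho2\sum_i\lambda_i\|x_i-x\|^2\in[0,+\infty],$$
where the infimum runs over all representations of $x$ as a finite convex combination $\sum_i\lambda_ix_i$ of points of $L(f,\alpha)$.

The function $V_\alpha+q=\inf\sum_i\lambda_iq(x_i)$ is convex. Moreover, $V_\alpha$ vanishes on $L(f,\alpha)$, equals $+\infty$ outside $C$, and is nonincreasing in $\alpha$. For a single set, this is the familiar lifting to a paraboloid [4]; compare also the proximal hull in [12, Example 1.44]. Weak quasi-convexity forces $V_\alpha$ to decrease in $\alpha$ with at least unit speed.

**Lemma 3.1.** *For $x\in C$, $\alpha\ge m$ and $s\ge0$,*

(i) $f(x)\le\alpha+V_\alpha(x)$;

(ii) $V_{\alpha+s}(x)\le(V_\alpha(x)-s)^+$.

*Proof.* Fix $x_1,\dots,x_k\in L(f,\alpha)$. For $\lambda$ in the standard simplex of $\mathbb R^k$, put
$$\bar x(\lambda)=\sum_i\lambda_ix_i,\qquad Q(\lambda)=\frac\rho2\sum_i\lambda_i\|x_i-\bar x(\lambda)\|^2 .$$
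If $\lambda=\sum_jp_j\mu^j$ is a convex combination of points of the simplex, then
$$Q(\lambda)=\sum_jp_jQ(\mu^j)+\frac\rho2\sum_jp_j\|\bar x(\mu^j)-\bar x(\lambda)\|^2.\tag{3.1}$$

(i) We prove $f(\bar x(\lambda))\le\alpha+Q(\lambda)$ by induction on the dimension of the face $S$ which contains $\lambda$ in its relative interior. The assertion is clear at a vertex.

If $\dim S\geq1$, there is a chord $[\mu^1,\mu^2]$ through $\lambda$, with endpoints on the relative boundary of $S$, such that $Q(\mu^1)=Q(\mu^2)$. For an edge, take $S$ itself. If $\dim S\ge2$, let $\mu(v)$ be the point where the ray from $\lambda$ in a unit direction $v$ parallel to $S$ leaves $S$. The function $Q(\mu(v))-Q(\mu(-v))$ is odd and continuous on a connected sphere, so it has a zero.

Write $\lambda=p_1\mu^1+p_2\mu^2$. By (2.1), the induction hypothesis and (3.1),
$$f(\bar x(\lambda))\le\alpha+Q(\mu^1)+\frac\rho2p_1p_2\|\bar x(\mu^1)-\bar x(\mu^2)\|^2=\alpha+Q(\lambda).$$

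(ii) If $V_\alpha(x)\le s$, then $x\in L(f,\alpha+s)$ by (i). Suppose therefore that $0<s<V_\alpha(x)<\infty$, and let $x=\bar x(\lambda)$. Since $Q(\lambda)>s$ and $Q(e_j)=0$, there are $t_j\in(0,1)$ such that $\mu^j=\lambda+t_j(e_j-\lambda)$ satisfies $Q(\mu^j)=s$. We have $\lambda=\sum_jp_j\mu^j$ with weights $p_j$ proportional to $\lambda_j/t_j$. By (i), the points $\bar x(\mu^j)$ lie in $L(f,\alpha+s)$. Thus (3.1) gives $V_{\alpha+s}(x)\le Q(\lambda)-s$. Taking the infimum over all representations of $x$ proves (ii). ∎

### 3.2 A smooth family of weakly convex functions

In Subsections 3.2–3.4, we also assume that $f$ is $\ell$-Lipschitz with $\ell>0$, and we put
$$K=\ell+\rho D.$$

**Lemma 3.2.** *Let $0<\gamma\le h\le KD$. There is $U\in\mathcal C^\infty(\mathbb R^n\times\mathbb R)$, which is $\rho$-weakly convex in $x$ and nonincreasing in $\alpha$, such that for $x\in C$, $\alpha\in\mathbb R$ and $s\ge0$:*

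(U1) $\|\nabla_xU(x,\alpha)\|\le3K$ *and* $\|\nabla_x^2U(x,\alpha)\|\le4K^2/h$;

(U2) $(f(x)-\alpha)^+-h\le U(x,\alpha)\le(f(x)-\alpha)^++3KD$;

(U3) $U(x,\alpha)\le h$ *if* $\alpha\ge f(x)+h$;

(U4) $U(x,\alpha+s)\le\max\{U(x,\alpha)-s+\gamma,\ h\}$.

*Moreover, $U$ and each of its derivatives grow at most linearly in $\alpha$, locally uniformly in $x$.*

*Proof.* Put $\theta=h/4$, and let $\psi$ be the Huber function
$$\psi(v)=\begin{cases}K^2\|v\|^2/(2\theta),&\|v\|\le\theta/K,\\ K\|v\|-\theta/2,&\|v\|\ge\theta/K.\end{cases}$$
Let $\Gamma(x,w)=q(w)-q(x)+\psi(x-w)$. Since $q$ is $\rho D$-Lipschitz on $C$,
$$\ell\|x-w\|-\theta/2\le\Gamma(x,w)\le2K\|x-w\|\qquad(x,w\in C).\tag{3.2}$$
Define
$$W(x,\alpha)=\inf_{w\in C}\{V_\alpha(w)+\Gamma(x,w)\}\qquad(\alpha\ge m),$$
and put $W(x,\alpha)=W(x,m)+m-\alpha$ for $\alpha<m$. Then $W$ is nonincreasing in $\alpha$.

For $\alpha\geq m$, the function $W(\cdot,\alpha)+q$ is the infimal convolution of $V_\alpha+q$ with $\psi$. Hence, for every $\alpha$, it is convex and $K$-Lipschitz, and it becomes concave after subtracting $K^2\|x\|^2/(2\theta)$.

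Fix $x\in C$. Lemma 3.1(i) and (3.2) give
$$(f(x)-\alpha)^+-\theta/2\le W(x,\alpha)\le(m-\alpha)^++2KD,\qquad W(x,f(x))\le0.\tag{3.3}$$
We claim that
$$W(x,\alpha+s)\le\max\{W(x,\alpha)-s,\ 2\theta\}.\tag{3.4}$$
It is enough to treat $\alpha\ge m$. Take $w\in C$ with $v=V_\alpha(w)<\infty$.

**Case I:** $s\le v$. Lemma 3.1(ii) gives $W(x,\alpha+s)\le v+\Gamma(x,w)-s$.

**Case II:** $s>v$. Let $w'\in[w,x]$ be at distance $\min\{(s-v)/\ell,\|x-w\|\}$ from $w$. Since $f(w)\le\alpha+v$, we have $f(w')\le\alpha+s$. Hence $W(x,\alpha+s)\le\Gamma(x,w')$. If $\|x-w'\|\le\theta/K$, this is at most $2\theta$ by (3.2). Otherwise $\|w-w'\|=(s-v)/\ell$, and
$$\Gamma(x,w')\le\Gamma(x,w)-(K-\rho D)\|w-w'\|=v+\Gamma(x,w)-s.$$

Taking the infimum over $w$ proves (3.4).

Now let $U$ be the convolution of $W$ with a smooth probability density supported in the ball of radius $r$ about the origin of $\mathbb R^{n+1}$, where $r\le D$ and $(6K+2)r\le\gamma$. Weak convexity, monotonicity and the growth condition follow from the corresponding properties of $W$. The function $W(\cdot,\alpha)$ is $3K$-Lipschitz within distance $D$ of $C$, and the eigenvalues of $\nabla_x^2U$ lie in $[-\rho,4K^2/h]$. As $\rho\le K/D\le K^2/h$, this proves (U1).

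For $x\in C$ we also have
$$W(x,\alpha+r)-3Kr\le U(x,\alpha)\le W(x,\alpha-r)+3Kr.$$
Together with (3.3), this gives (U2) and (U3). For $s\ge2r$, it gives (U4) when (3.4) is applied between the levels $\alpha+r$ and $\alpha+s-r$. For $s<2r\le\gamma$, (U4) follows from monotonicity. ∎

### 3.3 Smoothing with the same modulus

Where $f$ has a plateau, $U$ may drop abruptly in $\alpha$. We therefore average in $\alpha$ with a two-sided exponential kernel, for which the second derivative of the average is controlled by the first.

**Proposition 3.1.** *Let $\rho>0$ and $0<\delta\le KD$. There are $\rho'<\rho$ and a $\rho'$-weakly quasi-convex $\mathcal C^\infty$ function $g$ on an open convex neighborhood of $C$ such that, on $C$,*
$$|g-f|\le\delta,\qquad\|\nabla g\|\le4K,\qquad\|\nabla^2g\|\le648\,\frac{K^2}\delta\log\frac{eKD}\delta .$$

*Proof.* Put $N=4+2\log(KD/\delta)$ and $h=\delta/(3N)$. Since $e^N=e^4(KD/\delta)^2$ and $N\le4KD/\delta$, we have
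$$e^{-N}KD\le h.\tag{3.5}$$
Take $U$ from Lemma 3.2 with $\gamma=he^{-N}/4$, and define
$$A^\pm(x,\alpha)=\int_0^\infty e^{-t}\,U(x,\alpha\pm ht)\,dt,\qquad G=\frac{A^++A^-}2,\qquad P=-\partial_\alpha G.$$
The function $G$ is smooth, $\rho$-weakly convex in $x$, and nonincreasing in $\alpha$. Integration by parts gives $h\,\partial_\alpha A^\pm=\pm(A^\pm-U)$. Since $A^+\le U\le A^-$, we obtain on $C\times\mathbb R$
$$P=\frac{A^--A^+}{2h},\qquad|\partial_\alpha P|=\frac{|2U-A^+-A^-|}{2h^2}\le\frac Ph,\qquad\|\nabla_xP\|\le\frac{3K}h.\tag{3.6}$$
We shall solve for $\alpha$ the equation
$$G(x,\alpha)=(N+2)h.\tag{3.7}$$

**Step 1: existence of a solution.** Let $x\in C$. By (U2), $G(x,\alpha)\ge f(x)-\alpha-h$. On the other hand, at $\alpha=f(x)+(N+1)h$, conditions (U2), (U3) and (3.5) give
$$G\le A^-\le h+\int_N^\infty e^{-t}\big(3KD+h(t-N)\big)\,dt\le5h<(N+2)h.$$
Hence (3.7) has a solution with $|\alpha-f(x)|\le(N+3)h$.

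**Step 2: every solution with $x\in C$ satisfies $P>1-e^{-N}$.** We may assume $P(x,\alpha)<1$. Then $U(x,\alpha)\ge A^+=G-hP>(N+1)h$. Applying (U4) on each side of $\alpha$ yields, for $t\ge0$,
$$U(x,\alpha-ht)\ge U(x,\alpha)+ht-\gamma,\qquad U(x,\alpha+ht)\le U(x,\alpha)-h\min\{t,N\}+\gamma.$$
By (3.6),
$$P\ge\frac12\int_0^\infty e^{-t}\big(t+\min\{t,N\}\big)\,dt-\frac\gamma h=1-\frac34e^{-N}.$$

As $G(x,\cdot)$ is monotone, a solution with $P>0$ is the only solution. By the implicit function theorem and the compactness of $C$, equation (3.7) defines a smooth function $\alpha=u(x)$ on an open convex set $\Omega\supset C$, with $P(x,u(x))>1-e^{-N}$ on $\Omega$.

**Step 3: the modulus of $u$.** Let $x,y\in\Omega$ and $u(y)\le u(x)=\alpha$. Then $G(y,\alpha)\le G(y,u(y))=G(x,\alpha)$. Weak convexity gives
$$\langle\nabla_xG(x,\alpha),y-x\rangle\le\frac\rho2\|y-x\|^2.$$
Since $\nabla u=\nabla_xG/P$, Lemma 2.2 shows that $u$ is $\rho/(1-e^{-N})$-weakly quasi-convex on $\Omega$.

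**Step 4: the derivatives of $u$.** On $C$ we have $P(x,u(x))\ge3/4$, so $\|\nabla u\|\le4K$. Differentiating (3.7) twice gives
$$P\,\nabla^2u=\nabla_x^2G-\nabla_xP\,\nabla u^\top-\nabla u\,\nabla_xP^\top-(\partial_\alpha P)\,\nabla u\,\nabla u^\top .$$
By (U1) and (3.6),
$$\|\nabla^2u\|\le\frac43\cdot\frac{28K^2}h+\frac{16K^2}h\le\frac{162NK^2}\delta\le648\,\frac{K^2}\delta\log\frac{eKD}\delta.$$

Finally, let $g=m+(1-2e^{-N})(u-m)$. It has modulus $\rho'=\rho(1-2e^{-N})/(1-e^{-N})<\rho$. Since $0\le f-m\le KD$, Step 1 and (3.5) give $|g-f|\le(N+5)h\le\delta$. ∎

### 3.4 Smoothing with an adjusted modulus

A second construction stacks thin slices of weakly convex functions on top of one another.

**Lemma 3.3.** *Let $u_0,\dots,u_J$ be $\rho$-weakly convex $\mathcal C^1$ functions on $\mathbb R^n$, and let $a<b$. Suppose that for $x\in C$ and $i<j$,*
$$u_j(x)\ge a\ \Longrightarrow\ u_i(x)>b.\tag{3.8}$$
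*Let $\varphi\in\mathcal C^\infty(\mathbb R)$ satisfy $0\le\varphi'\le\kappa$, with $\varphi=0$ on $(-\infty,a]$ and $\varphi=B$ on $[b,\infty)$. Then $g=\sum_j\varphi\circ u_j$ is $\kappa\rho$-weakly quasi-convex on an open convex neighborhood $\Omega$ of $C$. At each point of $\Omega$, at most one $u_j$ takes a value in $[a,b]$.*

*Proof.* The set where (3.8) fails is closed and misses $C$. So (3.8) holds on an open convex set $\Omega\supset C$, and the last assertion follows.

We verify (2.2) with modulus $\kappa\rho$. Let $x,y\in\Omega$ satisfy $g(y)\le g(x)$ and $\nabla g(x)\ne0$. There is exactly one $j$ with $\varphi'(u_j(x))>0$, and (3.8) gives $g(x)=jB+\varphi(u_j(x))$. If $u_j(y)>u_j(x)$, then (3.8) would give $g(y)\ge jB+\varphi(u_j(y))>g(x)$. Hence $u_j(y)\le u_j(x)$, and weak convexity yields
$$\langle\nabla g(x),y-x\rangle=\varphi'(u_j(x))\,\langle\nabla u_j(x),y-x\rangle\le\frac{\kappa\rho}2\|y-x\|^2 .$$
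Lemma 2.2 completes the proof. ∎

**Proposition 3.2.** *Let $\rho\ge0$, $0<\varepsilon\le1$ and $0<\delta\le KD$. There is a $(1+\varepsilon/2)\rho$-weakly quasi-convex $\mathcal C^\infty$ function $g$ on an open convex neighborhood of $C$ such that, on $C$,*
$$|g-f|\le\delta,\qquad\|\nabla g\|\le\tfrac92K,\qquad\|\nabla^2g\|\le\frac{1188K^2}{\varepsilon\delta}.$$

*Proof.* Put $\Delta=\delta/2$ and $h=\varepsilon\Delta/18$, and take $U$ from Lemma 3.2 with $\gamma=h$. Let $\alpha_j=m+j\Delta$, choose $J$ with $\alpha_J\ge\max_Cf$, and put $u_j=U(\cdot,\alpha_j)$.

If $x\in C$ and $u_j(x)\ge2h$, then $f(x)>\alpha_j-h$ by (U3). For $i<j$, (U2) now gives $u_i(x)>\Delta-2h$. Thus (3.8) holds with $a=2h$ and $b=\Delta-2h$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ which is supported in $[a,b]$, equals $1$ on $[3h,\Delta-3h]$, and satisfies $|\chi'|\le2/h$. Put $\varphi(t)=\kappa\int_{-\infty}^t\chi$, where $\kappa$ is chosen so that $B=\Delta$. Then $\kappa\le\Delta/(\Delta-6h)\le1+\varepsilon/2$. By Lemma 3.3,
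$$g=m+\sum_{j=0}^J\varphi\circ u_j$$
has the required modulus.

If $\alpha_k\le f(x)<\alpha_{k+1}$, then the terms with $j<k$ equal $\Delta$ by (U2), and those with $j\ge k+2$ vanish by (U3). Hence $|g(x)-f(x)|\le2\Delta=\delta$. At each point at most one term has nonzero derivatives. So (U1) gives $\|\nabla g\|\le\frac92K$ and
$$\|\nabla^2g\|\le\frac32\cdot\frac{4K^2}h+\frac3h\cdot9K^2=\frac{1188K^2}{\varepsilon\delta}.\qquad∎$$

### 3.5 Polynomial approximation

**Lemma 3.4.** *Let $g$ be a $\rho'$-weakly quasi-convex $\mathcal C^2$ function on an open convex neighborhood of $C$, and let $\rho''>\rho'$. Suppose that polynomials $p_k$ converge to $g$ uniformly on $C$, together with their first and second derivatives. Then $p_k$ is $\rho''$-weakly quasi-convex on $C$ for all large $k$.*

*Proof.* Otherwise, by Lemma 2.2, along a subsequence there are $x_k\ne y_k$ in $C$ with
$$p_k(y_k)\le p_k(x_k),\qquad\langle\nabla p_k(x_k),y_k-x_k\rangle>\frac{\rho''}2\|y_k-x_k\|^2.$$
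Write $y_k-x_k=r_kd_k$ with $r_k>0$ and $\|d_k\|=1$. We may assume that $x_k\to x$, $y_k\to y$ and $d_k\to d$. If $x\ne y$, passing to the limit contradicts (2.2) for $g$ with modulus $\rho'$. If $x=y$, Taylor's formula gives $\xi_k\in[x_k,y_k]$ with
$$\frac{\rho''}2r_k<\langle\nabla p_k(x_k),d_k\rangle\le-\frac{r_k}2\langle\nabla^2p_k(\xi_k)d_k,d_k\rangle .$$
Hence $\langle\nabla g(x),d\rangle=0$ and $\langle\nabla^2g(x)d,d\rangle\le-\rho''$, contrary to Lemma 2.1. ∎

**Theorem 3.1.** *There is an absolute constant $c$ with the following property. Let $\rho>0$, and let $f$ be $\ell$-Lipschitz and $\rho$-weakly quasi-convex on a compact convex set $C\subset\mathbb R^n$ of diameter $D$. Put $K=\ell+\rho D$. For every $\varepsilon\in[0,1]$ and $\delta\in(0,KD]$, there is a polynomial $p$ which is $(1+\varepsilon)\rho$-weakly quasi-convex on $C$ and satisfies there*
$$|p-f|\le\delta,\qquad\|\nabla p\|\le5K,\qquad\|\nabla^2p\|\le c\,\frac{K^2}\delta\min\Big\{\frac1\varepsilon,\ \log\frac{eKD}\delta\Big\}.$$

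*Proof.* Apply Proposition 3.1 or Proposition 3.2 with $\delta/2$, according to which term attains the minimum. In both cases the resulting function $g$ has a modulus strictly smaller than $(1+\varepsilon)\rho$. By the Weierstrass theorem with derivatives, $g$ is a limit of polynomials as in Lemma 3.4. Every sufficiently late polynomial in that sequence has the required properties. ∎

We now drop the Lipschitz assumption, and even continuity.

**Theorem 3.2.** *Let $\rho>0$, and let $C\subset\mathbb R^n$ be compact and convex. A function $f:C\to\mathbb R$ is lower semicontinuous and $\rho$-weakly quasi-convex if and only if it is the pointwise limit on $C$ of an increasing sequence of polynomials which are $\rho$-weakly quasi-convex on $C$. If $f$ is continuous, the convergence is uniform.*

*Proof.* Sufficiency is clear, and the last assertion is Dini's theorem. For necessity, we first show that $f$ is the supremum of its Lipschitz $\rho$-weakly quasi-convex minorants. The constant $m$ is such a minorant, so fix $z\in C$ with $f(z)>m$.

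The convex hull of $\{(x,q(x))\mid x\in L(f,\alpha)\}$ is compact. Therefore $V_\alpha+q$ is lower semicontinuous, and the functions
$$u_{\alpha,\mu}=e_\mu(V_\alpha+q)-q$$
increase to $V_\alpha$ as $\mu\downarrow0$. They are $\rho$-weakly convex and of class $\mathcal C^1$. For $x\in C$, the inequality $u_{\alpha,\mu}(x)>0$ implies $f(x)>\alpha$.

Given an integer $J\ge4$, put
$$\Delta=\frac{f(z)-m}J,\qquad\alpha_j=m+j\Delta,\qquad a=\frac\Delta J,\qquad b=\Delta-a.$$
We choose $u_j=u_{\alpha_j,\mu_j}$ successively for $j=J-1,\dots,0$. Let
$$Z_j=\{z\}\cup\{x\in C\mid u_{j+1}(x)\ge a\},$$
with $Z_{J-1}=\{z\}$. On this compact set $f\ge\alpha_{j+1}$, so $V_{\alpha_j}\ge\Delta>b$ by Lemma 3.1(i). The increasing open sets $\{u_{\alpha_j,\mu}>b\}$ thus cover $Z_j$, and we choose $\mu_j$ so that $u_j>b$ on $Z_j$. Then (3.8) holds.

Since $\Delta-3a<b-a$, there is $\varphi$ as in Lemma 3.3 with $\kappa=1$ and $B=\Delta-3a$. The function
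$$g=m-\Delta+\sum_{j=0}^{J-1}\varphi\circ u_j$$
is Lipschitz and $\rho$-weakly quasi-convex on $C$. The $j$-th term of the sum is at most $\Delta$ and vanishes where $f\le\alpha_j$, so $g\le f$. Also $g(z)=f(z)-4\Delta$, which tends to $f(z)$ as $J\to\infty$.

The space of continuous functions on $C$ is separable, so countably many of these minorants have supremum $f$. Their finite maxima form a sequence $f_k\uparrow f$ of Lipschitz $\rho$-weakly quasi-convex functions. Theorem 3.1 with $\varepsilon=0$ gives $\rho$-weakly quasi-convex polynomials $p_k$ with $|p_k-(f_k-2^{-k})|\le2^{-k}/3$ on $C$. Then $p_k\uparrow f$. ∎

## 4 Optimality of the rate

**Definition 4.1.** Let $\mathcal H_n(\delta,\varepsilon)$ be the infimum of all $H$ with the following property: every $1$-Lipschitz, $1$-weakly quasi-convex function on $\mathbb B^n$ is within uniform distance $\delta$ of a function which is $H$-smooth and $(1+\varepsilon)$-weakly quasi-convex on $\mathbb B^n$.

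The function constructed below nearly attains equality in (2.2) along one axis. An approximant which falls behind it on that axis can hardly catch up later. Many plateaus lie next to the axis, so the approximant must pass one of them with almost no additional lag. We show that this requires large curvature.

**Proposition 4.1.** *Let $n\ge2$ and $N\ge10$ be integers, and suppose that $\delta>0$ and $\varepsilon$ satisfy*
$$0\le\varepsilon\le\frac1{400N},\qquad10^{7N\lceil6N/(n-1)\rceil}\le\delta^{-1/4}.\tag{4.1}$$
*Then there is a $2$-Lipschitz, $2$-weakly quasi-convex function $f$ on $\mathbb B^n$ with the following property. If $g$ is $H$-smooth and $2(1+\varepsilon)$-weakly quasi-convex on $\mathbb B^n$, and $|g-f|\le\delta$, then $H>N/(100\delta)$.*

*Proof.* By (4.1), $\delta\le10^{-28N}$. In particular, $N^2\sqrt\delta\le10^{-6}$, and all points used below lie in the interior of $\mathbb B^n$. Put
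$$\omega=\delta/N,\qquad\Delta=10\delta,\qquad J=6N,\qquad\alpha_j=(j-J-1)\Delta\quad(0\le j\le J+1).$$

**Step 1: the function.** Write points of $\mathbb R^n$ as $(x,w)\in\mathbb R^{n-1}\times\mathbb R$. For $1\le i\le n-1$ and $0\le j\le J$, let $k(i,j)$ be the number of integers in $[1,j]$ which are congruent to $i$ modulo $n-1$. Define
$$X_{ij}=10^{7Nk(i,j)}\Delta,\qquad M_j(x)=\max_i\,(x_i-X_{ij})^+,$$
$$f(x,w)=\max_{0\le j\le J}\min\Big\{\alpha_{j+1},\ M_j(x)+\frac12-|w|\Big\}.\tag{4.2}$$
The function $f$ is $\sqrt2$-Lipschitz, and (4.1) gives $\Delta\le X_{ij}\le10\delta^{3/4}$.

Let $\sigma(w)=\frac14-w^2$ for $|w|\le\frac12$, and $\sigma(w)=\frac12-|w|$ otherwise. Since $\alpha_{j+1}\le0\le M_j$, replacing $\frac12-|w|$ by $\sigma(w)$ does not change (4.2). Each function $M_j(x)+\sigma(w)$ is $2$-weakly convex. Truncations and maxima preserve (2.1), so $f$ is $2$-weakly quasi-convex.

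Suppose now that $g$ is as in the statement, but $H\le1/(100\omega)$.

**Step 2: choice of a level.** For $y\in[\alpha_0,0]$, put $\phi(y)=g(0,y-\frac12)-y$. Since $f(0,w)=\min\{0,\frac12-|w|\}$, we have $|\phi|\le\delta$ and
$$g(0,\tfrac12-y+2\delta)\le y-\delta\le g(0,y-\tfrac12).$$
Apply Lemma 2.1 to these two points. As $|\alpha_0|\le70N\delta$, we obtain
$$\phi'(y)\le(1+\varepsilon)(1-2y+2\delta)-1\le\varepsilon+300N\delta\le\frac1{200N}.$$
Consequently,
$$\int_{\alpha_0}^0|\phi'|=2\int_{\alpha_0}^0(\phi')^+-\phi(0)+\phi(\alpha_0)\le3\delta.$$
The $J$ intervals $[\alpha_j-\Delta,\alpha_j+\Delta]$, $1\le j\le J$, cover almost every point at most twice. Hence, for some $j\in\{1,\dots,J\}$, the oscillation of $\phi$ on the $j$-th interval is at most $6\delta/J=\omega$. Fix this $j$.

**Step 3: restriction to a rectangle.** Let $i\in\{1,\dots,n-1\}$ be congruent to $j$ modulo $n-1$. Put $a=X_{i,j-1}$ and $b=X_{ij}=10^{7N}a$. On $R=[-b,b]\times[-\Delta,\Delta]$ define
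$$F(t,y)=f(te_i,\alpha_j+y-\tfrac12)-\alpha_j,\qquad G(t,y)=g(te_i,\alpha_j+y-\tfrac12)-\alpha_j-\phi(\alpha_j).$$
Then
$$|G-F|\le2\delta,\qquad|G(0,y)-y|\le\omega.\tag{4.3}$$
By (4.2),
$$F(t,y)=\max_{0\le l\le J}\min\big\{(l+1-j)\Delta,\ (t-X_{il})^++y\big\}.$$
It follows that
$$F(-b,y)=y,\qquad F(b,0)\le0,\qquad F(t,y)\ge0\quad\text{for }t\ge2a.\tag{4.4}$$
For the second assertion, note that $X_{il}\ge b$ when $l\ge j$. For the third, use $l=j-1$ and $a\ge\Delta$.

The squared diameter of $R$ is at most $8b^2$, and $4b^2\le400\delta^{3/2}\le\omega$. Thus weak quasi-convexity of $g$ gives
$$G(z)\le\max\{G(z_1),G(z_2)\}+\omega\qquad(z_1,z_2\in R,\ z\in[z_1,z_2]).\tag{4.5}$$

**Step 4: two estimates.** Put $E(t,y)=G(t,y)-y$ and $t_0=b/(3N)$. For $|y|\le4\delta$, we claim:

(a) If $0\le t\le t_0$, then $E(t,y)\ge-3\omega$.

(b) If $0\le t\le b$, $\omega\le A\le3\delta$ and $E(t,y)\le A$, then $E(\omega t/A,\ y+A-\omega)\le3\omega$.

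For (a), the segment from $(-b,y-3\delta)$ to $(t,y)$ contains a point $(0,y')$ with $y'=y-3\delta t/(b+t)\ge y-\omega$. By (4.3)–(4.5),
$$y-2\omega\le G(0,y')\le\max\{y-\delta,\ G(t,y)\}+\omega.$$
Since $\delta>3\omega$, assertion (a) follows.

For (b), the indicated point lies on the segment from $(0,y+A)$ to $(t,y)$. At both endpoints $G\le y+A+\omega$, so (4.5) proves (b).

**Step 5: iteration over the scales.** Suppose that $0\le t\le t_0$, $|y|\le3\delta$ and $E(t,y)\le3\omega$. Since $10\omega\le\delta$, smoothness and (a) give
$$E(t,y-10\omega)\le2E(t,y)-E(t,y+10\omega)+100H\omega^2\le10\omega.$$
Applying (b) with $A=10\omega$, we conclude that
$$E(t/10,\ y-\omega)\le3\omega.\tag{4.6}$$

By (4.3) and (4.4), $E(b,0)\le3\delta$. So (b) with $A=3\delta$ gives $E(t_0,3\delta-\omega)\le3\omega$. Starting from this point and applying (4.6) exactly $6N-1$ times, we reach
$$E(t_*,-3\delta)\le3\omega,\qquad t_*=10^{1-6N}t_0=\frac{10^{N+1}a}{3N}\ge2a.$$
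Thus $G(t_*,-3\delta)\le-3\delta+3\omega<-2\delta$. But (4.3) and (4.4) give $G(t_*,-3\delta)\ge-2\delta$. This contradiction proves the proposition. ∎

**Theorem 4.1.** *There are absolute constants $c_1,c_2>0$ such that, for all $n\ge2$, $\delta\in(0,\frac14]$ and $\varepsilon\in[0,1]$,*
$$\frac{c_1}\delta\min\Big\{\frac1\varepsilon,\ \log\frac1\delta,\ \sqrt{n\log\frac1\delta}\Big\}\le\mathcal H_n(\delta,\varepsilon)\le\frac{c_2}\delta\min\Big\{\frac1\varepsilon,\ \log\frac1\delta\Big\}.$$
*In particular, the two bounds agree up to an absolute factor whenever $n\ge\log(1/\delta)$ or $\varepsilon\ge(n\log(1/\delta))^{-1/2}$.*

*Proof.* The upper bound is Theorem 3.1 with $D=2$ and $K=3$.

Let $T$ be the minimum in the lower bound, and put $N=\lfloor c_0T\rfloor$ for an absolute constant $c_0>0$. Then $N\varepsilon\le c_0$ and
$$N\Big\lceil\frac{6N}{n-1}\Big\rceil\le N+\frac{12N^2}n\le2(c_0+12c_0^2)\log\frac1{2\delta}.$$
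If $c_0$ is small enough and $N\ge10$, then (4.1) holds with $2\delta$ in place of $\delta$. Let $f$ be the corresponding function from Proposition 4.1. The function $f/2$ is admissible in Definition 4.1, and it gives $\mathcal H_n(\delta,\varepsilon)\ge N/(400\delta)$.

If $N<10$, then $T\le10/c_0$, and we use $f(x)=|x_1|$. Every $H$-smooth $g$ within $\delta$ of this function satisfies
$$16H\delta^2\ge g(4\delta e_1)+g(-4\delta e_1)-2g(0)\ge4\delta.$$
Hence $\mathcal H_n(\delta,\varepsilon)\ge1/(4\delta)$, which suffices. ∎

**Remark 4.1.** The logarithm is absent from both of the classes which weak quasi-convexity generalizes. For quasi-convex functions, Proposition 3.2 with $\rho=0$ and $\varepsilon=1$ gives quasi-convex approximants which are $O(\ell^2/\delta)$-smooth. For a $\rho$-weakly convex $f$, extended by $+\infty$ outside $C$, take $e_\mu(f+q)-q$ with $\mu=\delta/K^2$. When $\delta\le KD$, this function is $\rho$-weakly convex, $K^2/\delta$-smooth, and within $\delta$ of $f$ on $C$.

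## 5 Optimization consequences

**Corollary 5.1.** *Let $\rho>0$, and let $f$ be lower semicontinuous and $\rho$-weakly quasi-convex on a nonempty compact convex set $C$. There are polynomials $p_k$, $\rho$-weakly quasi-convex on $C$, such that $\min_Cp_k\uparrow\min_Cf$. Moreover, every cluster point of a sequence $x_k\in\operatorname{argmin}_Cp_k$ minimizes $f$.*

*Proof.* Take $p_k$ from Theorem 3.2, and let $x_{k_i}\to x^*$. For each fixed $l$,
$$p_l(x^*)=\lim_ip_l(x_{k_i})\le\lim_k\min_Cp_k\le\min_Cf.$$
Letting $l\to\infty$ proves both assertions. ∎

**Remark 5.1.** For a Lipschitz objective, Theorem 3.1 with $\varepsilon=1$ provides a $2\rho$-weakly quasi-convex surrogate with the classical smoothness constant $O(K^2/\delta)$. Every $\delta$-minimizer of the surrogate is a $3\delta$-minimizer of the objective. By Theorem 4.1, no smoothing procedure in dimension $n\ge2$ achieves this rate for all objectives with a modulus that tends to $\rho$ as $\delta\downarrow0$. These statements concern the existence of surrogates, and we make no claim about the cost of evaluating them.

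## 6 Conclusion

Lower semicontinuous weakly quasi-convex functions on compact convex sets can be approximated by polynomials with no loss of modulus. For Lipschitz functions, the optimal dimension-free smoothness constant is of order $\delta^{-1}\min\{1/\varepsilon,\log(1/\delta)\}$. For $\varepsilon=0$ and a fixed dimension $n\ge2$, our bounds place the optimal constant between the orders $\delta^{-1}\sqrt{\log(1/\delta)}$ and $\delta^{-1}\log(1/\delta)$. It remains open whether the lower bound in Theorem 4.1 is sharp in this range as well.
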